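# Axiomatizing perfect recall with next-step temporal operators on finite and infinite protocols

Claude

*Autonomous unpublished manuscript*

## Abstract

We axiomatize perfect recall, without assuming synchronicity, in Epistemic Temporal Logic (ETL) with individual knowledge operators and next-step event modalities. We allow any finite number of agents and any finite set of at least two events. Witzel's next-step formula defines perfect recall, but we show that it does not axiomatize it, and that no set of Sahlqvist formulas does. An induction axiom, together with determinism of events, is complete over each of K, K45, KD45 and S5 when protocols may be infinite. Over the first three it is also complete for finite protocols. Finite S5 protocols validate more. We axiomatize them with one further inference rule per agent, and prove that finitely many axioms can replace the rule exactly when there is a single agent.

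## 1 Introduction

An agent has perfect recall if her present information determines her past information. If she has a clock, this property relates one time step to the next. If she has none, an unbounded number of events may pass without her noticing. It is then less clear how much of the resulting logic can be derived in a language that looks only one step ahead.

For languages with "until", complete systems are known from the literature on interpreted systems. Van der Meyden [7] and Halpern, van der Meyden and Vardi [4] treat linear time, and van der Meyden and Wong [8] treat branching time. These results concern S5 knowledge and infinite runs. Their axioms for asynchronous perfect recall contain "until", so derivations of next-step formulas leave the next-step language.

Witzel [9] took up the question in Epistemic Temporal Logic (ETL), whose frames are finite trees of events. He found a local frame condition for perfect recall and a next-step Sahlqvist formula defining it. His Theorem 4.4 also asserts that this formula gives a complete axiomatization, and he applies the assertion to S5 and to weaker settings.

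The definability part of that theorem is correct, but the completeness part is not. Sahlqvist's theorem gives completeness for Kripke frames satisfying the local condition, and these need not be trees. We show that the system stays incomplete when determinism of events is added, and that no Sahlqvist axioms can repair it.

We give complete systems for these settings, for any finite number of agents and at least two events. The language has no common knowledge operator. Each system consists of the epistemic axioms, determinism of events, and the principles in the following table.

| Accessibility relations | Arbitrary protocols | Finite protocols |
|---|---|---|
| K, K45 or KD45 | axiom (Ind) | axiom (Ind) |
| S5, one agent | axiom (Ind) | axioms (Ind) and (Fin) |
| S5, two or more agents | axiom (Ind) | axiom (Ind) and rule $(\mathrm{WF}_4)$ |

In the last entry a new rule is unavoidable if the system is to be finite: with the usual rules alone, no set of axioms of bounded modal depth suffices. To our knowledge, none of these next-step logics had been completely axiomatized before.

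Several ingredients come from earlier work. The axiom (Ind) is modeled on Segerberg's induction axiom for dynamic logic [6], and (Fin) is a relativized Löb axiom (see [2]). From [4] we take the idea of building a model in layers indexed by sequences of agents, with indistinguishability given by sequences of information states. Lemma 5.4 uses the color reduction idea of Cole and Vishkin [3], in its familiar antichain form.

Section 2 fixes notation, and Section 3 compares the induction axiom with Witzel's formula. Section 4 proves completeness for S5 on arbitrary protocols. We turn to finite S5 protocols in Section 5 and to sub-S5 settings in Section 6, and close with some questions in Section 7.

## 2 Epistemic-temporal logic (ETL)

Fix **agents** $1,\dots,n$, with $n\ge1$, and a finite set $E$ of at least two **events**. A **protocol** is a nonempty prefix-closed subset of $E^*$. Its elements are **histories**, or **nodes**. We write $h\leadsto g$, and call $g$ a **successor** of $h$, if $g=he$ for some event $e$.

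An **ETL frame**, or simply **frame**, is a protocol with a binary relation $\sim_i$ for each agent. A **forest** is defined in the same way over a countable disjoint union of protocols, whose empty histories are its **roots**. A frame or forest is **finite** if it has finitely many histories. The protocols of [9] are all finite. We write $[h]_i=\{g\mid h\sim_i g\}$ for the **image** of $h$, and omit the index when the agent is fixed.

The **language** is built from countably infinitely many atoms using Boolean connectives and the modalities $K_i$ and $[e]$. Under a valuation of the atoms,

$$
\begin{aligned}
h\models K_i\varphi &\quad\text{iff}\quad g\models\varphi\text{ for all }g\in[h]_i,\\
h\models[e]\varphi &\quad\text{iff}\quad he\text{ is not a history, or }he\models\varphi .
\end{aligned}
$$

The duals are $L_i$ and $\langle e\rangle$. We put $\Box\varphi=\bigwedge_e[e]\varphi$ and $\Diamond\varphi=\bigvee_e\langle e\rangle\varphi$, so these too are one-step modalities. A formula is **valid** on a frame or forest if it holds at all histories under all valuations.

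Throughout, $\Lambda$ is one of K, K45, KD45 and S5. A **$\Lambda$ relation** is, respectively, any relation; a transitive and Euclidean relation; a serial, transitive and Euclidean relation; or an equivalence relation. The last three cases are **introspective**. In a $\Lambda$ frame, every $\sim_i$ is a $\Lambda$ relation.

A **normal logic** contains the tautologies and the distribution axioms for all $K_i$ and $[e]$, and is closed under modus ponens, necessitation and uniform substitution. We use the following standard facts about the canonical model of a normal logic [1, Chapter 4].

- Its **points** are the maximal consistent sets, and a formula holds at a point exactly if it belongs to it. In particular, the theorems are the formulas true at all points.
- If the logic contains the $\Lambda$ axioms for $K_i$, the corresponding canonical relation is a $\Lambda$ relation.
- If the logic is generated by Sahlqvist formulas, it is valid on the Kripke frame underlying its canonical model [5].

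## 3 Perfect recall

### 3.1 Basic definitions

We use the local condition called $\mathsf{PR}^{\ell}_{\mathsf{hc}}$ in [9, Definition 4.1].

**Definition 3.1.** A relation $\sim$ has **perfect recall (PR)** if, whenever $he\sim g$, one of the following holds:

- (i) $h\sim g$;
- (ii) $h\sim g'\leadsto g$ for some $g'$;
- (iii) $he\sim g'\leadsto g$ for some $g'$.

A frame or forest has PR if all its relations do.

The identity has PR, and so does any union of relations with PR. On S5 frames, PR agrees with the customary notion $\mathsf{PR_{ee}}$: if $h\sim g$, then the sequences of images along $h$ and along $g$ coincide after consecutive repetitions are removed [9, Proposition 4.3].

Our basic axioms are, for each event and each agent,

$$\langle e\rangle p\to[e]p,\tag{Det}$$

$$K(p\wedge\Box p)\to\Box\big(K(p\to\Box p)\to Kp\big).\tag{Ind}$$

In (Ind), what the agent knows before an event supplies the base of an induction, and what she knows afterwards supplies the step. Let $\mathsf{AX}_\Lambda$ be the normal logic generated by the $\Lambda$ axioms for each $K_i$, (Det) and (Ind).

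**Proposition 3.2.** *A forest has PR if and only if it validates (Ind) for each agent. Hence $\mathsf{AX}_\Lambda$ is sound for $\Lambda$ forests with PR.*

*Proof.* Assume PR, $h\models K(p\wedge\Box p)$ and $he\models K(p\to\Box p)$. Suppose that $g$ is a shortest history in $[he]$ at which $p$ fails. The assumption on $h$ excludes (i) and (ii). Under (iii), minimality gives $g'\models p$, so $g'\models\Box p$, which is impossible. Thus $he\models Kp$.

Conversely, given $he$, make $p$ true exactly at those $g$ which satisfy (i), (ii) or (iii). Then $h\models K(p\wedge\Box p)$ and $he\models K\Box p$. So (Ind) gives $he\models Kp$, as required. ∎

### 3.2 Relating the axioms

Witzel's defining formula is

$$\langle e\rangle Lp\to Lp\vee L\Diamond p\vee\langle e\rangle L\Diamond p.\tag{$\star$}$$

Its dual form is $Kp\wedge K\Box p\wedge[e]K\Box p\to[e]Kp$. This follows from (Ind), because $K\Box p$ implies $K(p\to\Box p)$. Although the two axioms define the same ETL frames, there is no derivation in the other direction.

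**Proposition 3.3.**

*(a) (Ind) does not belong to the normal logic generated by S5, (Det) and $(\star)$.*

*(b) For each $\Lambda$, neither the logic of all $\Lambda$ frames with PR nor that of the finite ones is generated by Sahlqvist formulas.*

*Proof.* (a) Take a Kripke frame on $\{x,y,z\}$ whose only transitions are $x\xrightarrow{e}y$ and $z\xrightarrow{e}z$. Give every agent the classes $\{x\}$ and $\{y,z\}$. For the first transition, $y$ satisfies clause (ii) of Definition 3.1 and $z$ satisfies (iii). For the second, both satisfy (i). So $(\star)$ is valid, as are S5 and (Det). But (Ind) fails at $x$ if $p$ is false just at $z$.

(b) Let $\Delta=\{K\Box^kp\mid k\ge0\}\cup\{\Diamond\neg Kp\}$. Consider the protocol $\{\epsilon,e,\dots,e^m\}$, in which every agent has the classes $\{\epsilon\}$ and $\{e,\dots,e^m\}$, with $p$ false just at $e^m$. It has PR, and any finite subset of $\Delta$ holds at its root when $m$ is large. Hence $\Delta$ holds at a point $x$ of the canonical model of either logic.

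Let $Z$ consist of the points reachable from the image of $x$ in zero or more temporal steps. Then $p$ holds throughout $Z$. If the canonical frame validated (Ind), interpreting its atom by $Z$ would show that the image of each successor of $x$ lies in $Z$. This contradicts $x\models\Diamond\neg Kp$. Since both logics contain (Ind), neither is valid on its canonical frame. ∎

## 4 Axiomatizing perfect recall in ETL

**Theorem 4.1.** *$\mathsf{AX}_{\mathrm{S5}}$ is sound and complete for the class of all S5 frames with PR, infinite ones included.*

The auxiliary results will be used again later. We therefore work in the canonical model of an arbitrary consistent normal logic containing $\mathsf{AX}_\Lambda$. We denote its epistemic relations by $R_i$. By (Det), each event acts on points as a partial function $x\mapsto xe$.

### 4.1 Configurations and states

A function on points is **definable** if it has finitely many values and the preimage of each value is defined by a formula. Fix a definable function $t$ and an agent, with canonical relation $R$. The **configuration** and the **state** of a point $x$ are

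$$\mathrm{cf}(x)=\big(t(x),(t(xe))_{e\in E}\big),\qquad \mathrm{st}(x)=\{\mathrm{cf}(y)\mid xRy\}.$$

We call $t(x)$ the **head** of the configuration and $t(xe)$ its **$e$-entry**. The entry is absent if $xe$ is undefined. Both functions are definable. By a configuration or a state we always mean a value that they actually take.

Write $c\rhd c'$ if the head of $c'$ is an entry of $c$. Thus $\mathrm{cf}(x)\rhd\mathrm{cf}(xe)$. For states $T,T'$, a **chain from $T$ into $T'$** of length $r\ge0$ is a sequence

$$c_0\rhd c_1\rhd\dots\rhd c_r\qquad\text{with }c_0\in T\text{ and }c_1,\dots,c_r\in T'.$$

Write $T\Rightarrow T'$ if every member of $T'$ ends such a chain of positive length.

In the introspective cases, $xRy$ implies $\mathrm{st}(x)=\mathrm{st}(y)$. For each state $T$ and each $c\in T$ we can then fix a point $z(c,T)$ with configuration $c$ and state $T$. In S5 we also have $\mathrm{cf}(x)\in\mathrm{st}(x)$ for all $x$.

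**Lemma 4.2.** *Let $y=xe$, $T=\mathrm{st}(x)$ and $T'=\mathrm{st}(y)$.*

*(a) Every member of $T'$ ends a chain from $T$ into $T'$.*

*(b) If $\Lambda$ is introspective and $T\ne T'$, then $T\Rightarrow T'$.*

*Proof.* (a) Let $Z$ be the set of members of $T'$ that end no chain. Take a formula $\psi$ that fails exactly at the points with configuration in $Z$.

If $xRz$, then $\mathrm{cf}(z)$ ends a chain of length $0$. If moreover a successor of $z$ has its configuration in $T'$, that configuration ends a chain of length $1$. So $x\models K(\psi\wedge\Box\psi)$.

If $yRz$ and $z\models\psi$, then $\mathrm{cf}(z)\in T'\setminus Z$ ends a chain. This chain can be prolonged by the configuration of any successor of $z$, provided that configuration is in $T'$. So $y\models K(\psi\to\Box\psi)$. Now (Ind) gives $y\models K\psi$, and $Z$ is empty.

(b) Repeat the argument with chains of positive length, letting $\psi$ fail exactly at the points with configuration in $Z$ *and* state $T'$. Only $x\models K\psi$ needs a new justification. It holds because all points accessible from $x$ have state $T\neq T'$. ∎

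### 4.2 Building frames in layers

A **$t$-sketch** is a countable disjoint union of protocols in which each node $u$ carries a point $x_u$ and a **horizon** $\eta(u)\in\mathbb N\cup\{\infty\}$, subject to two conditions.

- (S1) If $ue$ is a node, then $x_ue$ is defined, $t(x_{ue})=t(x_ue)$, and $\eta(ue)\ge\eta(u)-1$.
- (S2) If $\eta(u)>0$ and $x_ue$ is defined, then $ue$ is a node.

For example, the **unraveling** $U(x,m)$ consists of the event sequences $h$ of length at most $m$ that can be executed from $x$. The node $h$ carries $xh$ and has horizon $m-|h|$. We allow $m=\infty$. This is a $t$-sketch for every $t$.

A relation $\sim$ on a sketch is **suitable** if it is a $\Lambda$ relation with PR and the image of each root is closed under prefixes. It is **$t$-adequate at $u$**, for agent $i$, if

$$\{t(x_{u'})\mid u\sim u'\}=\{t(y)\mid x_uR_iy\}$$

and $\eta(u')\ge\eta(u)$ whenever $u\sim u'$.

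Given a formula $\varphi$, we write $d$ for its modal depth and $t_0(x)$ for the set of its subformulas that belong to $x$.

**Lemma 4.3.** *Let $F$ be a $t_0$-sketch with suitable relations $\sim_1,\dots,\sim_n$. Let $\beta:F\to\mathbb N$ satisfy $\beta\le\eta$ and decrease by at most one along $\leadsto$ and along each $\sim_i$. Suppose that each $\sim_i$ is $t_0$-adequate wherever $\beta>0$, and that some node $u$ has $\varphi\in x_u$ and $\beta(u)\ge d$. Then $\varphi$ is satisfiable on a $\Lambda$ frame with PR, which is finite if $F$ is.*

*Proof.* Make an atom true at a node $u$ if it belongs to $x_u$. We claim that, for every node $u$ and every subformula $\psi$ of modal depth at most $\beta(u)$, we have $u\models\psi$ if and only if $\psi\in x_u$. This follows by induction on $\psi$. In a modal step $\beta(u)>0$, and the induction hypothesis applies at the relevant neighbors of $u$. Conditions (S1) and (S2) then settle the case of $[e]$, and adequacy settles that of $K_i$.

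It remains to turn the forest into a tree. Number its trees $0,1,\dots$, choose distinct events $e,f$, and place the root of tree $j$ at $e^jf$. Let $B$ be the set of new nodes $e^j$. Give each of them the image $B$, for all agents. The relations are still $\Lambda$ relations, and truth at old nodes is unchanged.

Steps within $B$ satisfy clause (i) of PR. Consider a step from $B$ to an old root $r$, and let $g\in[r]_i$. If $g$ is an old root, (ii) holds. Otherwise its predecessor lies in $[r]_i$ by suitability, and (iii) holds. ∎

We supply the relations one agent at a time. Fix $t$ and an agent, and let $P$ be a sketch for the pair of functions $(t,\mathrm{st})$. An **extension** of $P$ consists of a disjoint $t$-sketch $C$ and a suitable relation on $P\cup C$ such that:

- if $\Lambda$ is introspective, the relation is $t$-adequate throughout $P\cup C$;
- if $\Lambda=\mathrm K$, it is contained in $P\times C$ and is $t$-adequate throughout $P$.

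**Lemma 4.4.** *Let $\mathcal S$ be one of three classes: the sketches with all horizons infinite, the finite sketches with all horizons infinite, or the finite sketches with all horizons finite. Suppose that, for every definable $t$,*

1. *for each point $x$ and $m\in\mathbb N$, some $t$-sketch in $\mathcal S$ has a node of horizon at least $m$ carrying $x$;*
2. *for each agent, every $(t,\mathrm{st})$-sketch in $\mathcal S$ has an extension with $C\in\mathcal S$.*

*Then every consistent formula is satisfiable on a $\Lambda$ frame with PR. For the last two classes the frame is finite.*

*Proof.* Let $\varphi$ belong to a point $x$. Starting from $t_0$, put $t_{k+1}=(t_k,\mathrm{st}_k^1,\dots,\mathrm{st}_k^n)$, where $\mathrm{st}_k^i$ is the state function for $t_k$ and agent $i$.

An *index* is a sequence of at most $d$ agents. In the introspective cases we require adjacent agents to differ. For each index $\sigma$ we choose a $t_{d-|\sigma|}$-sketch $F_\sigma\in\mathcal S$, keeping these sketches disjoint. Let $F_\epsilon$ have a node of horizon at least $d$ carrying $x$. If $\sigma i$ is an index and $k=d-|\sigma i|$, then $F_\sigma$ is a $(t_k,\mathrm{st}_k^i)$-sketch. Let $(F_{\sigma i},\sim_{\sigma i})$ be an extension of it.

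Let $F$ be the union of the $F_\sigma$, and let $\sim_i$ be the union of the relations $\sim_{\sigma i}$. In the introspective cases, the sets $F_\sigma\cup F_{\sigma i}$ for a fixed $i$ are pairwise disjoint. They cover everything except the $F_\sigma$ with $|\sigma|=d$ and $\sigma$ not ending in $i$. On these we let $\sim_i$ be the identity. For K, the image of a node of $F_\sigma$ comes from $\sim_{\sigma i}$ alone, and is empty if $|\sigma|=d$.

In all cases $\sim_i$ is suitable, and it is $t_0$-adequate on $F_\sigma$ whenever $|\sigma|<d$. An epistemic step does not lower the horizon and increases the length of the index by at most one. So Lemma 4.3 applies with $\beta(u)=\min\{\eta(u),d-|\sigma|\}$ for $u\in F_\sigma$. ∎

### 4.3 Views

Assume that $\Lambda$ is introspective, and again fix $t$ and an agent. A **view** is a nonempty finite sequence of states $T_1\Rightarrow\dots\Rightarrow T_m$. A **view assignment** gives each node $u$ a view $v(u)$ ending in $\mathrm{st}(x_u)$. Roots must get views of length one, and $v(ue)$ must either equal $v(u)$ or extend it by one state.

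The **natural rule** appends $\mathrm{st}(x_{ue})$ exactly when it differs from $\mathrm{st}(x_u)$. By Lemma 4.2(b), this produces a view whenever $\mathrm{st}(x_{ue})=\mathrm{st}(x_ue)$. It can therefore be used on every $(t,\mathrm{st})$-sketch, and on an unraveling of $x_ue$ attached at $ue$.

**Lemma 4.5.** *Let a $t$-sketch have a view assignment and a prefix-closed set of nodes, called live. If $\Lambda=\mathrm{S5}$, let all nodes be live. Put $u\sim u'$ if $u'$ is live and $v(u)=v(u')$. Suppose that $u\sim u'$ implies $\eta(u')\ge\eta(u)$, and that for all $u$,*

$$\{\mathrm{cf}(x_{u'})\mid u\sim u'\}=\mathrm{st}(x_u).\tag{1}$$

*Then $\sim$ is suitable and everywhere $t$-adequate.*

*Proof.* Adequacy follows by taking heads in (1). The relation is transitive and Euclidean. For KD45 it is serial, since states are nonempty, and for S5 it is reflexive. The image of a root consists of the live nodes with a given view of length one, so it is closed under prefixes.

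Let $ue\sim g$. If $v(ue)=v(u)$, clause (i) of PR holds. Otherwise $v(g)$ extends $v(u)$ by one state, so $g$ has a predecessor, which is live. Its view is $v(u)$ or $v(ue)$, giving (ii) or (iii). ∎

To obtain (1), we need a witness for each view and configuration.

**Lemma 4.6.** *For each view $w$ and each $c$ in its last state there is a finite branch $S(w,c)$, with points and a view assignment, whose last node has view $w$ and configuration $c$. The branch satisfies the conditions on points in (S1), and $\mathrm{cf}(x_u)\in\mathrm{st}(x_u)$ at all its nodes.*

*Proof.* If $w$ is a single state $T$, use one node carrying $z(c,T)$. Otherwise let $w=w'T'$, with $w'$ ending in $T$. Take a chain $c_0\rhd\dots\rhd c_r=c$ from $T$ into $T'$ with $r\ge1$. By induction we have $S(w',c_0)$. Append nodes carrying $z(c_1,T'),\dots,z(c_r,T')$, all with view $w$. For the $j$-th new step, use an event $e$ such that the $e$-entry of $c_{j-1}$ is the head of $c_j$. ∎

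We call these branches **spines**.

*Proof of Theorem 4.1.* Soundness is Proposition 3.2. For completeness we apply Lemma 4.4 to the sketches with infinite horizons. Its first condition is met by $U(x,\infty)$.

For the second, assign views to $P$ by the natural rule. Take a copy of every spine; there are countably many. Whenever $u$ is a spine node, $x_ue$ is defined and $ue$ is missing, attach $U(x_ue,\infty)$ at $ue$ and continue the views by the natural rule. With all horizons infinite, this is a $t$-sketch $C$.

Declare all nodes of $P\cup C$ live. In (1), inclusion from left to right follows from $\mathrm{cf}(x)\in\mathrm{st}(x)$, and the spines give the converse. Lemma 4.5 yields the extension. ∎

## 5 Finite protocols

One might expect to obtain finite frames by cutting off distant histories. In S5 this fails, since a formula can force time to pass within an information set. Throughout this section $\Lambda=\mathrm{S5}$.

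### 5.1 Two principles of finiteness

Fix an agent. The **age** of a history is the number of steps along it at which her equivalence class changes. We also put

$$\alpha:=K\Box p\wedge\neg Kp.$$

**Lemma 5.1.** *In an S5 forest with PR:*

*(a) if $h\sim g$, then $h$ and $g$ have the same age;*

*(b) under any valuation, if $\alpha$ holds at both $h$ and $he$, then $h\sim he$.*

*Proof.* (a) We use induction on $|h|+|g|$. If one of the histories is equivalent to its predecessor, replace it by that predecessor. If both are roots, there is nothing to show. In the remaining case we may assume $h=h'e$. Clauses (i) and (iii) are excluded, so $h'\sim g'\leadsto g$ for some $g'$. The histories $h'$ and $g'$ have equal ages, and each last step adds one.

(b) Choose $g\in[he]$ with $g\not\models p$. Since $K\Box p$ holds at $h$ and at $he$, clauses (ii) and (iii) are impossible. Hence $h\sim g\sim he$. ∎

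Consider the axiom

$$\alpha\wedge K\big(\Box(\alpha\to q)\to q\big)\to q\tag{Fin}$$

and, for $k\ge1$, the rule

$$\frac{\varphi\to\Diamond\varphi\vee\bigvee_{j=1}^{k}\big(K\psi_j\wedge\Diamond(\neg\psi_j\wedge L\varphi)\big)}{\neg\varphi}.\tag{$\mathrm{WF}_k$}$$

The rule has no side conditions. Its premise says that wherever $\varphi$ holds, some next step either preserves $\varphi$, or is noticed by the agent and leaves $\varphi$ epistemically possible.

**Lemma 5.2.** *On a finite S5 forest with PR, (Fin) is valid and each $(\mathrm{WF}_k)$ preserves validity.*

*Proof.* Suppose that (Fin) fails at $h$, and let $g$ be a longest history in $[h]$ where $q$ fails. Then $g\models\alpha$. By Lemma 5.1(b), all successors of $g$ satisfying $\alpha$ lie in $[h]$, so they satisfy $q$. Thus $g\models\Box(\alpha\to q)$, and hence $g\models q$, a contradiction.

Suppose that the premise of the rule is valid and that $\varphi$ holds somewhere. Among the $\varphi$-histories of greatest age, take a longest one, $h$. No successor of $h$ satisfies $\varphi$. By the premise, $h$ has a successor outside $[h]$ that satisfies $L\varphi$. This successor has greater age, and by Lemma 5.1(a) so does some $\varphi$-history. This contradicts the choice of $h$. ∎

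Finiteness is needed. On the infinite protocol $e^*$ with universal relations, (Fin) fails if $p$ is false just at the root and $q$ is false everywhere.

### 5.2 Completeness

Let $\mathsf{AX}^{\mathrm{fin}}$ be the least normal logic that contains $\mathsf{AX}_{\mathrm{S5}}$ and is closed under $(\mathrm{WF}_4)$ for each agent.

**Theorem 5.3.**

*(a) For every $n\ge1$, $\mathsf{AX}^{\mathrm{fin}}$ is sound and complete for finite S5 frames with PR.*

*(b) For $n=1$, so is the normal logic generated by $\mathsf{AX}_{\mathrm{S5}}$ and (Fin).*

We first explain why four disjuncts suffice in the rule.

**Lemma 5.4.** *$\mathsf{AX}^{\mathrm{fin}}$ is closed under $(\mathrm{WF}_k)$ for all $k$.*

*Proof.* For $k<4$, repeat a disjunct. Let $k\ge5$, assume closure under $(\mathrm{WF}_{k-1})$, and suppose that a premise of $(\mathrm{WF}_k)$ is a theorem. We reason in the canonical model.

Put $\delta_0=\varphi$, and $\delta_j=K\psi_j\wedge\Diamond(\neg\psi_j\wedge L\varphi)$ for $1\le j\le k$. The *color* of a point is the least $j\ge1$ for which it satisfies $L\delta_j$, or $0$ if there is none. Colors are constant on equivalence classes. Let $\gamma_j$ define color $j$, and put

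$$\varphi'=L\varphi\wedge\bigvee_{j=0}^k(\gamma_j\wedge\delta_j).$$

A class of color $j$ that contains a $\varphi$-point also contains a $\delta_j$-point. So $L\varphi'$ and $L\varphi$ are equivalent.

We claim that every $\varphi'$-point $x$ has a successor which either satisfies $\varphi'$, or satisfies $L\varphi'$ and has a different color. If $x$ has color $j\ge1$, take the successor given by $\delta_j$. It satisfies $\neg\psi_j\wedge L\varphi$, whereas all points of color $j$ satisfy $\psi_j$. If $x$ has color $0$, the premise gives a successor satisfying $\varphi$. This successor satisfies $L\varphi'$, and if its color is $0$ it satisfies $\varphi'$.

Since $\binom{k-1}{2}\ge k+1$, there are distinct two-element subsets $A_0,\dots,A_k$ of $\{1,\dots,k-1\}$. Put $\psi'_r=\bigvee\{\gamma_j\mid r\in A_j\}$. If $x$ and $y$ have different colors $j$ and $l$, any $r\in A_j\setminus A_l$ gives $x\models K\psi'_r$ and $y\models\neg\psi'_r$. Hence the premise of $(\mathrm{WF}_{k-1})$ for $\varphi'$ and the $\psi'_r$ holds at every point. We obtain the theorems $\neg\varphi'$, $\neg L\varphi'$, $\neg L\varphi$ and $\neg\varphi$ in turn. ∎

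Now fix a definable $t$ and an agent. For a state $T$ and a set $\mathcal G$ of states, let $Q(T,\mathcal G)$ be the least set $Q\subseteq T$ with the following closure property:

> A configuration $c\in T$ belongs to $Q$ if each of its entries is the head of a member of $Q$, or of a member of some $T'\in\mathcal G$ with $T\Rightarrow T'$.

The **rank** of a member of $Q(T,\mathcal G)$ is the stage at which it enters this inductive definition. We say that $T$ **exits into** $\mathcal G$ if $Q(T,\mathcal G)=T$.

**Lemma 5.5.**

*(a) In the canonical model of $\mathsf{AX}^{\mathrm{fin}}$, the states can be listed without repetitions so that each exits into the set of earlier ones.*

*(b) In the canonical model of $\mathsf{AX}_{\mathrm{S5}}$ with (Fin), each state exits into the set of all states.*

*Proof.* (a) Take a maximal list with the stated property, and let $\mathcal G$ be its set of states. By maximality, no state outside $\mathcal G$ exits into $\mathcal G$. Let $\theta$ define the set of points $x$ with $\mathrm{cf}(x)\notin Q(\mathrm{st}(x),\mathcal G)$. Then every point whose state is outside $\mathcal G$ satisfies $L\theta$.

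Let $x\models\theta$ and $T=\mathrm{st}(x)$. Since $\mathrm{cf}(x)\in T$, there is a successor $y$ such that the entry $t(y)$ violates the condition in the closure property. If $\mathrm{st}(y)=T$, it follows that $y\models\theta$. Otherwise $T\Rightarrow\mathrm{st}(y)$ by Lemma 4.2(b). As $\mathrm{cf}(y)\in\mathrm{st}(y)$, we then have $\mathrm{st}(y)\notin\mathcal G$, and so $y\models L\theta$.

Let $\psi_1,\dots,\psi_k$ define the individual states. We have shown that the premise of $(\mathrm{WF}_k)$ for $\theta$ and these formulas holds everywhere. By Lemma 5.4, $\theta$ holds nowhere. So no state lies outside $\mathcal G$.

(b) Let $\mathcal G$ be the set of all states and $Q=Q(T,\mathcal G)$. Suppose first that $T\Rightarrow T$. For $c\in T$, every successor $y$ of $z(c,T)$ then satisfies $T\Rightarrow\mathrm{st}(y)$, either by this assumption or by Lemma 4.2(b). So $c\in Q$.

Otherwise there is $c^*\in T$ such that $c\rhd c^*$ holds for no $c\in T$. In (Fin), substitute for $p$ a formula that fails exactly at the points with configuration $c^*$ and state $T$. Then $\neg Kp$ holds exactly at the points with state $T$, and these also satisfy $K\Box p$. Thus $\alpha$ defines the state $T$.

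Substitute for $q$ a formula saying that the configuration is in $Q$. Suppose that $x$ has state $T$ and satisfies $\Box(\alpha\to q)$. Each successor $y$ has $\mathrm{cf}(y)\in Q$ or $\mathrm{st}(y)\ne T$, and in the latter case $T\Rightarrow\mathrm{st}(y)$. So $x\models q$. The antecedent of (Fin) therefore holds at all points with state $T$. Hence so does $q$, and $Q=T$. ∎

*Proof of Theorem 5.3.* Soundness follows from Proposition 3.2 and Lemma 5.2.

For completeness, let $\mathcal G_T$ be the set of states earlier than $T$ in case (a), and the set of all states in case (b). Ranks in $T$ refer to $Q(T,\mathcal G_T)=T$. We replace the unravelings in the proof of Theorem 4.1 by the following *completion step*.

Suppose that $u$ has view $w$, configuration $c$ and state $T$, that $x_ue$ is defined, and that $ue$ is missing. The $e$-entry of $c$ is the head of a configuration $c'$ of one of two kinds.

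- If $c'\in T$ has smaller rank than $c$, add $ue$ with point $z(c',T)$ and view $w$.
- Otherwise $c'\in T'$ for some $T'\in\mathcal G_T$ with $T\Rightarrow T'$. Add $ue$ with point $z(c',T')$ and view $wT'$.

In both cases $t(x_{ue})=t(x_ue)$.

(a) We apply Lemma 4.4 to the finite sketches with infinite horizons. A completion step either moves to an earlier state, or keeps the state and lowers the rank. Since $E$ is finite, exhaustively completing a finite branch gives a finite sketch. Completing a single node carrying $x$ proves the first condition of the lemma.

For the second, assign views to the finite sketch $P$ by the natural rule. Close the set of these views under the following operation: to a view ending in $T$, append a state $T'\in\mathcal G_T$ with $T\Rightarrow T'$. The resulting set $W$ is finite, because the appended states descend in the list. It is also closed under nonempty initial segments.

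Let $C$ consist of the completions of the spines $S(w,c)$ with $w\in W$. It is finite, and every view occurring in $P\cup C$ lies in $W$. With all nodes live, (1) holds as before, and Lemma 4.5 gives the extension.

(b) Let $\varphi\in x$ have modal depth $d$, and take $t=t_0$. Start with all spines for views of length at most $d+1$, together with one further root carrying $x$. Give each node $u$, including those added later, the horizon $d+1-|v(u)|$. Apply the completion step exhaustively at nodes of positive horizon.

Each step lengthens the view, or keeps it and lowers the rank. So we obtain a finite $t_0$-sketch in which all views have length at most $d+1$. With all nodes live, Lemma 4.5 gives a suitable relation that is everywhere adequate. As there is only one agent, Lemma 4.3 applies with $\beta=\eta$. ∎

By Lemma 5.2, $\mathsf{AX}^{\mathrm{fin}}$ is also sound for finite S5 forests with PR. These therefore have the same logic as the finite S5 frames with PR.

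### 5.3 Several agents need the rule

**Theorem 5.6.** *For $n\ge2$, the logic of finite S5 frames with PR is not generated, as a normal logic, by any set of formulas of bounded modal depth. In particular, it is not finitely axiomatizable with the usual rules.*

*Proof.* Fix $d$. We construct a forest $G$ that validates all theorems of modal depth at most $d$, but refutes another theorem. This suffices, since the formulas valid on $G$ form a normal logic.

*The forest.* Let $N=2d+2$. Let $a_j$ be agent $1$ for even $j$ and agent $2$ for odd $j$. The nodes of $G$ are the triples

$$(\ell,j,k)\qquad\text{with }\ell\in\mathbb N,\quad 1\le j\le N,\quad 0\le k\le\ell.$$

We call the coordinates *ladder*, *column* and *time*. One fixed event leads from $(\ell,j,k)$ to $(\ell,j,k+1)$ when $k<\ell$, and no other events occur. The equivalence classes are as follows.

- Agent $a_0$ has the classes $\{(\ell,1,k)\mid\ell\ge k\}$, one for each $k$.
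- For $1\le j<N$, agent $a_j$ has the classes $\{(\ell,j,k),(\ell,j+1,k)\}$.
- Agent $a_N$ has the classes $\{(\ell,N,k)\mid k\le\ell\}$, one for each $\ell$.

A node in column $j$ lies in exactly one class of $a_{j-1}$ and one of $a_j$, so this defines both partitions. Any further agents get the identity. Classes of the first two kinds satisfy clause (ii) of PR, and those of the third kind satisfy (i).

*Theorems of depth at most $d$ are valid on $G$.* Suppose that a formula $\psi$ of depth at most $d$ holds at $(\ell,j,k)$ under some valuation. It is enough to satisfy $\psi$ on a finite S5 forest with PR. Its truth depends only on nodes reachable in at most $d$ steps, and on edges leaving nodes reachable in fewer than $d$ steps. Each step changes the column by at most one.

If $j>d$, no edge between different ladders is relevant. Restrict $G$ to ladder $\ell$. The result is finite and has PR.

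If $j\le d$, column $N$ is out of reach. Split the classes of the third kind into singletons. Epistemic steps now preserve time, so we may also delete all nodes of time greater than $k+d$. The truncated ladders, labeled by the atoms of $\psi$, fall into finitely many isomorphism types, where isomorphisms preserve column and time. Keep one ladder of each type. Mapping each ladder to its representative is a bounded morphism, so $\psi$ is still satisfied. The remaining forest is finite, and it has PR by clause (ii).

*A formula satisfiable on $G$.* Put $a=a_N$, and use the abbreviations

$$D_j=K_{a_0}\cdots K_{a_j},\qquad D=D_{N-1},\qquad D^-=K_{a_{N-1}}\cdots K_{a_0}.$$

On S5 forests, the relations interpreting $D$ and $D^-$ are converses. With atoms $p,q,b$, define

$$
\begin{aligned}
\alpha&=K_a\Box p\wedge\neg K_ap,\\
\tau_i&=\big(b\to K_ib\wedge\Box K_i(\neg b\wedge\Box b)\big)\wedge\big(\neg b\to K_i\neg b\wedge\Box K_i(b\wedge\Box\neg b)\big),\\
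\chi&=L_{a_0}\Diamond(q\wedge\neg D\neg\alpha)\ \wedge\ D(\Diamond\alpha\to\alpha)\ \wedge\bigwedge_{0\le j<N}D_j\tau_{a_j},\\
\Phi&=q\ \wedge\ \neg D\neg\alpha\ \wedge\ D\big(\alpha\to K_aD^-(q\to\chi)\big).
\end{aligned}
$$

On $G$, make $q$ true exactly in column $1$, $b$ true exactly at even times, and $p$ false exactly at the nodes $(\ell,N,0)$. Then $\alpha$ defines column $N$. So $\Diamond\alpha\to\alpha$ holds everywhere, and $\neg D\neg\alpha$ holds in column $1$.

For $i\in\{1,2\}$, the formula $\tau_i$ can fail only when $i=a$ and the column is $N$. From column $1$, the modality $D_j$ reaches only columns up to $j+1$. Since $a_{N-1}\ne a$, each $D_j\tau_{a_j}$ holds in column $1$. Finally, the $a_0$-class of $(\ell,1,k)$ contains $(k+1,1,k)$, which has a successor in column $1$. Hence $q\to\chi$ holds everywhere, and $\Phi$ holds in column $1$.

*The formula $\Phi$ has no finite model.* Consider any S5 frame with PR and any valuation. We first note that

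$$\text{if }y\models\tau_i\text{ and }y\leadsto z\sim_iz',\text{ then }y\not\sim_iz'\text{ and }y\sim_iy'\leadsto z'\text{ for some }y'.\tag{2}$$

Indeed, suppose that $y\models b$; the other case is symmetric. Then $z'\models\neg b$. The formula $K_ib$ at $y$ excludes clause (i) of PR, and $K_i\Box b$ at $z$ excludes (iii).

Let $h\models\Phi$. Going along $D$ to an $\alpha$-history and back along $D^-$ shows that $h\models\chi$. So there are histories with

$$h\sim_{a_0}y_0\leadsto z_0\sim_{a_0}z_1\sim_{a_1}\cdots\sim_{a_{N-1}}z_N,\qquad z_0\models q,\qquad z_N\models\alpha.$$

We successively find $y_1,\dots,y_N$ with $y_j\sim_{a_j}y_{j+1}\leadsto z_{j+1}$. At each stage $y_j$ is reachable from $h$ along $D_j$, so it satisfies $\tau_{a_j}$ and (2) applies.

The history $y_N$ is reachable from $h$ along $D$ and satisfies $\Diamond\alpha$. By $\chi$ it satisfies $\alpha$, and by $\Phi$ it satisfies $K_aD^-(q\to\chi)$. Lemma 5.1(b) gives $y_N\sim_az_N$, so the last formula also holds at $z_N$. Keeping $y_0$ and $z_0$ fixed, we can apply this argument to every $\alpha$-history reachable from $z_0$ along $D$. Therefore $z_0\models\Phi$.

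By (2), $y_0\not\sim_{a_0}z_0$. By Lemma 5.1(a), the age of $z_0$ for agent $a_0$ is thus one more than that of $h$. So $\Phi$ holds at histories of unbounded age, and the frame is infinite.

We conclude that $\neg\Phi$ is a theorem that $G$ refutes. ∎

## 6 Sub-S5 settings

Without reflexivity, a history can exist although the agent does not consider it possible. This allows us to cut off branches, and the additional principles of Section 5 are no longer needed.

**Theorem 6.1.** *For $\Lambda\in\{\mathrm K,\mathrm{K45},\mathrm{KD45}\}$, the logic $\mathsf{AX}_\Lambda$ is sound and complete both for all $\Lambda$ frames with PR and for the finite ones.*

*Proof.* Soundness is Proposition 3.2. We apply Lemma 4.4 to the finite sketches with finite horizons. Its first condition is met by $U(x,m)$. For the second, let $P$ be a $(t,\mathrm{st})$-sketch in this class.

*The introspective cases.* Assign views to $P$ by the natural rule, and choose $m$ such that all its nodes satisfy

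$$|v(u)|+\eta(u)\le m.\tag{3}$$

Take all spines for views of length at most $m$, and give each spine node $u$ the horizon $m-|v(u)|$. If this is positive, attach $U(x_ue,\eta(u)-1)$ at each missing successor $ue$ for which $x_ue$ is defined. Continue the views by the natural rule. This gives a finite $t$-sketch $C$.

Along an attached unraveling, each step lowers the horizon by one and lengthens the view by at most one. So (3) holds throughout $P\cup C$. Declare just the spine nodes live. Every view that occurs has length at most $m$, so Lemma 4.6 gives (1). Equality holds in (3) at live nodes, which gives the condition on horizons. Lemma 4.5 now yields an extension.

*The case of K.* For each $u\in P$ and $c\in\mathrm{st}(x_u)$ we construct a finite branch $B$, with points as required by (S1), and a relation $\rho$ from the prefixes of $u$ to $B$. They will have the following properties.

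- The last node of $B$ has configuration $c$, and $u$ is related to it.
- If $u'\mathrel\rho g$, then $\mathrm{cf}(x_g)\in\mathrm{st}(x_{u'})$.
- The relation $\rho$ has PR, and it relates the root below $u$ only to the root of $B$.

If $u$ is a root, take one node with configuration $c$. If $u=u'e$, then $\mathrm{st}(x_u)=\mathrm{st}(x_{u'}e)$. So Lemma 4.2(a) gives a chain $c_0\rhd\dots\rhd c_r=c$ from $\mathrm{st}(x_{u'})$ into $\mathrm{st}(x_u)$. By induction, take a branch and a relation for $u'$ and $c_0$, with last node $g_0$.

If $r=0$, relate $u$ to $g_0$. This pair satisfies clause (i) of PR. If $r\ge1$, append nodes $g_1,\dots,g_r$ with configurations $c_1,\dots,c_r$, choosing events as in Lemma 4.6, and relate $u$ to all of them. Clause (ii) holds for $g_1$, and (iii) for the others. This completes the construction.

Choose $m\ge1$ bounding the horizons of $P$. Take disjoint copies of these finitely many branches, and give their nodes horizon $m$. Attach $U(x_ge,m-1)$ at each missing successor $ge$ of a branch node for which $x_ge$ is defined. The result is a finite $t$-sketch $C$. By the three properties, the union of the relations $\rho$ is suitable and is $t$-adequate throughout $P$. ∎

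**Remark 6.2.** Outside S5, Witzel also considers the conjunction of the local condition with $\mathsf{PR_{ee}}$. For K45 and KD45, Theorem 6.1 holds for that notion too, since the frames we construct have $\mathsf{PR_{ee}}$. In Lemma 4.5, the image of a node depends only on its view, and the views along a history $u$ are the initial segments of $v(u)$, possibly repeated. The identity relations used in Lemma 4.4 have $\mathsf{PR_{ee}}$ trivially. Lemma 4.3 only puts repetitions of the same image $B$ in front of every sequence.

**Corollary 6.3.** *For each of K, K45, KD45 and S5, and any finite number of agents, validity on finite frames with PR is decidable.*

*Proof.* By Theorems 5.3 and 6.1, the valid formulas can be enumerated. The others can be enumerated by searching through finite frames and valuations. ∎

## 7 Conclusions

Asynchronous perfect recall can be axiomatized with next-step operators, but its local frame condition tells only part of the story. On a tree, clause (iii) cannot be applied backwards forever. The induction axiom expresses this fact, and over the four epistemic logics considered here nothing beyond it and determinism is needed for arbitrary protocols.

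Requiring protocols to be finite makes no difference for K, K45 and KD45. In S5 it does, and the effect depends on the number of agents. One further axiom suffices for one agent. With several agents, one agent's failure to notice time can force infinity through an arbitrarily long chain of nested knowledge, and a finite system needs an additional rule.

We have not determined the complexity of these logics. Our construction does not cover K4 or S4, where a knowledge operator would reach through all the layers of Lemma 4.4. We also leave aside trees over a single event, into which the forests of Lemma 4.3 cannot be assembled.

## References

1. P. Blackburn, M. de Rijke and Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
2. G. Boolos. *The Logic of Provability*. Cambridge University Press, 1993.
3. R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control* 70(1):32–53, 1986.
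4. J. Y. Halpern, R. van der Meyden and M. Y. Vardi. Complete axiomatizations for reasoning about knowledge and time. *SIAM Journal on Computing* 33(3):674–703, 2004. arXiv:cs/0208033.
5. H. Sahlqvist. Completeness and correspondence in the first and second order semantics for modal logic. In *Proceedings of the Third Scandinavian Logic Symposium*, pages 110–143. North-Holland, 1975.
6. K. Segerberg. A completeness theorem in the modal logic of programs. In *Universal Algebra and Applications*, Banach Center Publications 9, pages 31–46, 1982.
7. R. van der Meyden. Axioms for knowledge and time in distributed systems with perfect recall. In *Proceedings of LICS 1994*, pages 448–457.
8. R. van der Meyden and K. Wong. Complete axiomatizations for reasoning about knowledge and branching time. *Studia Logica* 75(1):93–123, 2003.
9. A. Witzel. Characterizing perfect recall using next-step temporal operators in S5 and sub-S5 Epistemic Temporal Logic. arXiv:1010.0225, 2010.
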